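\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{booktabs,times,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newcommand{\ef}{\mathrm{ef}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Chore division on a graph in a bounded number of pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible chores occupy the vertices of a connected graph. We ask how many connected pieces an agent must be prepared to accept so that an allocation envy-free up to one chore exists for every number of agents and all monotone disutilities. We determine this number for every graph, up to a quadratic gap. It lies between $\Omega(\tau+\varphi)$ and $O(\tau(\varphi+1))$, where $\tau$ and $\varphi$ measure two explicit obstructions, one resembling a star and the other a binary tree. It follows that only path-like graphs give such a guarantee. Namely, suppose that $k$ pieces per agent suffice for proportionality up to $k$ chores, for every number of agents with identical binary additive disutilities. Then the vertices can be ordered so that every interval has $O(k^2)$ pieces. The same bounds hold for goods. We also deduce that any fixed toughness greater than 1 bounds the number of pieces, while toughness 1 does not.
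\end{abstract}

\section{Introduction}

Suppose that a town divides the upkeep of its districts among several crews. The crews may disagree about which districts are hard, and none wants a heavier job than another. Each would also like to work in one contiguous area. If the districts lie along a single road, these wishes can be reconciled up to one district. If many districts are reached only through a central square, they cannot: the crew that gets the square must take almost everything. The town must then let a crew work in several separate areas. How many does it need, and which features of the map decide this?

We model the districts as the vertices of a graph and call the connected components of a bundle its \emph{pieces}. As the fairness criterion we take envy-freeness up to one chore (EF1). We want a number of pieces that depends on the graph alone, and not on the number of agents or their preferences.

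\paragraph{Related work}
Connected allocations of the vertices of a graph were introduced by \cite{BCEIP} for goods and by \cite{BCL} for chores. The latter paper shows that exactly fair connected allocations are hard to find already on paths and stars. It closes by proposing to allow $k$ pieces per agent, and it also asks about additive approximations and about envy-freeness up to one item. These questions are our starting point.

On a path, connected EF1 allocations exist for all monotone preferences. For goods this was proved by \cite{Bilo} for at most four agents and by \cite{Igarashi} in general. For chores it is due to \cite{BLV} and, independently, \cite{SunLi}. Hence every graph with a Hamiltonian path has the same guarantee.

Much less is known about the converse. \cite{Bilo} characterize the graphs that guarantee connected EF1 allocations of goods to two agents. They, and later \cite{ChenZwicker}, ask whether a guarantee for all numbers of agents requires a Hamiltonian path. \cite{IgarashiZwicker} settle the analogous question for continuous graph-shaped cakes, and both they and \cite{ChenZwicker} derive impossibility results from small separating sets. Recently \cite{Bousquet} found graphs without a Hamiltonian path that have the guarantee for identical monotone valuations. To our knowledge, it was not known whether a graph with such a guarantee has to admit even an approximately path-like order.

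Bundles with several pieces have been studied for \emph{graphical cakes}, whose edges are divisible and whose vertices may be shared. \cite{BeiSuksompong} treat two agents. \cite{YuenSuksompong} lay the cake out on a line so that each segment has few pieces, for instance at most $h+1$ for a tree of height $h$. \cite{HankePires} bound the number of pieces in a consensus division in terms of the radius. Our sweep number is the discrete counterpart of the path similarity number of Yuen and Suksompong. In our model, however, a vertex can hold together the bundle of only one agent, and this is the main difficulty.

\paragraph{Our contribution}
We identify two obstructions to fairness with few pieces. The first is a small set of vertices whose deletion leaves many components. The second is a small set whose deletion exposes many deep, binary-tree-like arrangements of cut vertices. We measure them by parameters $\tau$ and $\varphi$. Our main result, Theorem~\ref{thm:main}, says that there is no other obstruction. For every connected graph, the number of pieces that guarantees EF1 for all numbers of agents and all monotone disutilities is $\Omega(\tau+\varphi)$ and $O(\tau(\varphi+1))$.

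The lower bound uses only identical binary disutilities and a weak form of proportionality. The upper bound is attained by cutting one fixed order of the vertices into intervals. So we obtain an approximate converse to the existence theorem for paths: if $k$ pieces always suffice, then the graph has an order in which every interval has $O(k^2)$ pieces. For $k=1$ the bound is an absolute constant, whereas a Hamiltonian path is an order in which every interval has one piece. It also follows that the numbers of pieces needed for goods and for chores are at most quadratic in each other, although individual instances do not translate between the two settings \citep{BCL}.

\medskip
Section~\ref{sec:model} contains the definitions and the main theorem, and Section~\ref{sec:lower} the lower bounds. The upper bound takes three steps. Section~\ref{sec:chains} orders 2-connected graphs of small degree. Section~\ref{sec:sparse} extracts a suitable spanning subgraph of small degree from an arbitrary graph. Section~\ref{sec:general} combines the two and derives further consequences, which are listed in Table~\ref{tab:overview}. Section~\ref{sec:conclusion} collects open problems.

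\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
graphs & pieces per agent & \\
\midrule
connected & $\Omega(\tau+\varphi)$ and $O(\tau(\varphi+1))$ & Theorem~\ref{thm:main}\\
$(1+\varepsilon)$-tough, $0<\varepsilon\le 1/2$ & $\Theta(\log(1/\varepsilon))$ & Corollary~\ref{cor:tough}\\
1-tough with $m$ vertices & $\Theta(\log m)$ & Corollary~\ref{cor:tough}\\
2-connected claw-free & 2 & Corollary~\ref{cor:claw}\\
3-connected planar & at most 10 & Corollary~\ref{cor:claw}\\
\bottomrule
\end{tabular}
\caption{Pieces needed for EF1 with any number of agents and monotone disutilities. The first row holds for each graph. The other rows give the worst case in the class.}\label{tab:overview}
\end{table}

\section{Model}\label{sec:model}

Throughout, $G=(V,E)$ is a finite simple connected graph with $m\ge2$ vertices, which represent the chores. The \emph{pieces} of $X\subseteq V$ are the components of the induced subgraph $G[X]$, and $p(X)$ is their number. We identify components with their vertex sets.

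Each agent $i\in N=\{1,\dots,n\}$ has a disutility function $u_i:2^V\to\mathbb{R}_+$ with $u_i(\emptyset)=0$. It is \emph{monotone}: $u_i(X)\le u_i(Y)$ whenever $X\subseteq Y$. This covers the additive and the maximum-based disutilities of \cite{BCL}. An \emph{allocation} $\pi$ partitions $V$ into possibly empty bundles $\pi(i)$, $i\in N$. It is
\begin{itemize}\itemsep0pt
\item \emph{$k$-valid} if $p(\pi(i))\le k$ for all $i\in N$;
\item \emph{EF1} if for all $i,j\in N$ with $\pi(i)\neq\emptyset$ there is $v\in\pi(i)$ such that $u_i(\pi(i)\setminus\{v\})\le u_i(\pi(j))$.
\end{itemize}
For goods the functions $u_i$ are utilities, and EF1 asks that $u_i(\pi(i))\ge u_i(\pi(j)\setminus\{v\})$ for some $v\in\pi(j)$ whenever $\pi(j)\neq\emptyset$.

We compare the following numbers. Each is the least positive integer $k$ with the stated property.
\begin{itemize}\itemsep0pt
\item $\ef(G)$: for every $n$ and all monotone disutilities there is a $k$-valid EF1 allocation. The same number for goods is $\ef^+(G)$.
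\item $\pr(G)$: for every $n$ and every $W\subseteq V$ there is a $k$-valid allocation in which the \emph{load} $|\pi(i)\cap W|$ of each agent is at most $|W|/n+k$.
\item $\sw(G)$, the \emph{sweep number}: $V$ has a linear order in which every \emph{interval} (set of consecutive vertices) has at most $k$ pieces.
\end{itemize}
An interval containing the first or the last vertex of an order is a \emph{prefix} or a \emph{suffix}, respectively. We shall use two published theorems.

\begin{theorem}[\citealp{Igarashi,BLV,SunLi}]\label{thm:path}
If $G$ is a path, then $\ef(G)=\ef^+(G)=1$.
\end{theorem}

\begin{theorem}[\citealp{Win}]\label{thm:win}
Let $\Delta\ge3$ be an integer. If $p(V\setminus S)\le(\Delta-2)|S|+2$ for all $S\subseteq V$, then $G$ has a spanning tree of maximum degree at most $\Delta$.
\end{theorem}

Now we define the obstructions. A \emph{lobe} of a graph $F$ is a nonempty vertex set $Y$ that induces a connected subgraph and has at most one neighbor outside $Y$. This neighbor, if it exists, is the \emph{gate} of $Y$. Every lobe is a \emph{$0$-fork}, and a \emph{$(d+1)$-fork} is a lobe that contains two disjoint $d$-forks. Let
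\begin{itemize}\itemsep0pt
\item $\tau=\tau(G)$ be the least integer such that $p(V\setminus S)\le\tau|S|$ for all nonempty $S\subseteq V$;
\item $\varphi=\varphi(G)$ be the largest $d$ such that, for some possibly empty $S\subseteq V$, the graph $G-S$ has more than $|S|$ pairwise disjoint $d$-forks.
\end{itemize}
Note that $\tau\ge1$ and $0\le\varphi\le\log_2m$.

\begin{example}
A star has $\tau=m-1$. A complete binary tree of height $h\geq 1$ has $\tau\le3$, but it is an $h$-fork. Adding a vertex adjacent to all others makes it 2-connected. Still $\varphi\ge h-1$, because deleting the new vertex exposes two disjoint $(h-1)$-forks.
\end{example}

\begin{theorem}\label{thm:main}
For every connected graph $G$,
\[
\max\Big\{\frac{\tau}{4},\frac{\varphi-7}{20}\Big\}\le\pr(G)\le\ef(G)\le\sw(G)\le2(\tau+3)(\varphi+15).
\]
The same holds with $\ef^+(G)$ in place of $\ef(G)$. In particular, $\sw(G)\le588\,\pr(G)^2$.
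\end{theorem}

The two middle inequalities are immediate, for goods as well as for chores. If $u_i(X)=|X\cap W|$ for all $i$, then the loads in an EF1 allocation differ by at most one, so $\pr(G)\le\ef(G)$. Theorem~\ref{thm:path}, applied to an optimal order viewed as a path, gives $\ef(G)\le\sw(G)$. The last assertion follows from the outer inequalities, since for $k=\pr(G)$ they give $\tau+3\le7k$ and $\varphi+15\le42k$. It remains to prove the outer inequalities.

We record three simple facts. A family of sets is \emph{laminar} if any two members are disjoint or nested.

\begin{lemma}\label{lem:basic}
Let $F$ be a graph.
\begin{enumerate}\itemsep0pt
\item[(a)] For $0\le j\le d$, a $d$-fork is a $(d-j)$-fork and contains $2^j$ disjoint $(d-j)$-forks.
\item[(b)] Let $Y$ be a $d$-fork of $F$. If $F'[Y]=F[Y]$ and every edge of $F'$ leaving $Y$ is an edge of $F$, then $Y$ is a $d$-fork of $F'$.
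\item[(c)] If $F$ is connected, the lobes that avoid a given vertex $v$ form a laminar family.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by induction. Part (b) holds because no subset of $Y$ gains a neighbor. For (c), let $Y,Y'$ be intersecting lobes avoiding $v$. They have gates $g,g'$ and are components of $F-g$ and $F-g'$, respectively. If $g\notin Y'$ then $Y'\subseteq Y$, and if $g'\notin Y$ then $Y\subseteq Y'$. Otherwise $Y\cup Y'$ has no outside neighbor, which is impossible as it avoids $v$.
\end{proof}

\section{Obstructions}\label{sec:lower}

In this section $k=\pr(G)$. The first lemma is a quantitative form of the separating set arguments of \cite{IgarashiZwicker} and \cite{ChenZwicker}.

\begin{lemma}
$\tau\le4k$.
\end{lemma}
\begin{proof}
Let $S\neq\emptyset$, let $W$ consist of one vertex from each component of $G-S$, and let $n=2|S|$. Take an allocation as in the definition of $\pr(G)$. At most $|S|$ agents receive a vertex of $S$, and each of them has load at most $|W|/n+k$. Any other agent has at most one vertex of $W$ in each piece, so her load is at most $k$. Hence $|W|\le|W|/2+nk$, that is, $p(V\setminus S)\le4k|S|$.
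\end{proof}

For the second obstruction we force the loads to be close to a number with many alternations in its binary expansion. Counting digits is a standard way to show that complete trees are hard to bisect; \cite{BeiSuksompong} use powers of three similarly.

\begin{lemma}
$\varphi\le20k+7$.
\end{lemma}
\begin{proof}
Let $S$ be as in the definition of $\varphi$, and put $d=\lfloor\varphi/2\rfloor$ and $q=2^d(|S|+1)$. By Lemma~\ref{lem:basic}(a), $G-S$ has $q$ disjoint $d$-forks. Unfolding their definition gives a forest $\calF$ of $q$ complete binary trees of height $d$. Its nodes are lobes of $G-S$, and the two children of a node are disjoint subsets of it. Let $W$ consist of one vertex from each leaf of $\calF$, and identify the leaves with these vertices. Let $n=3q$, so that the average load is $a=2^d/3$. Take a $k$-valid allocation with all loads at most $a+k$.

Partition $W$ into \emph{classes} as follows. If an agent has no vertex of $S$, her classes are the nonempty intersections of her pieces with $W$. Otherwise each of her vertices in $W$ is a class by itself. The number of classes is
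\[
c\le nk+|S|a\le nk+q/3.
\]

Join the roots of $\calF$ to a new node $o$. For a class $Q$, let $R(Q)$ be the smallest subtree containing $Q$. Suppose that $R(Q)$ uses the edge above a node $Y$. Then the piece containing $Q$ is connected in $G-S$ and has vertices inside and outside $Y$, so it contains the gate of $Y$. Therefore the trees $R(Q)$ are edge-disjoint. An inner node of $\calF$ now has degree three, and a tree $R(Q)$ containing it uses at least two of its edges. So no node of $\calF$ lies in two of these trees.

Give the nodes of $R(Q)$ in $\calF$ the color $Q$. Then, working upwards, give each uncolored node of $\calF$ the color of one of its children. Each color has at most one monochromatic component that contains no root of $\calF$. Every bichromatic edge of $\calF$ lies directly above such a component, so there are at most $c$ bichromatic edges.

Consider a monochromatic component whose top node has height $h$. The number of leaves of $\calF$ in it is $2^h$, minus one power of two for each bichromatic edge leading down from it. Thus every load is a sum of terms of the form $\pm2^j$, and the number of terms over all agents is at most
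\[
q+2c\le2nk+5q/3<n(2k+1).
\]
Hence more than half of the agents have at most $4k+1$ terms. Also, more than half have load at least $a-k$, because the average is $a$ and no load exceeds $a+k$. Some agent has both properties. Her load differs from $\lfloor a\rfloor$ by at most $k$, so $\lfloor a\rfloor$ is a sum of at most $5k+1$ terms $\pm2^j$.

Sum these terms with the positive ones first, so that all partial sums are nonnegative. Adding or subtracting a power of two changes the number of maximal runs of ones in a binary expansion by at most one. The expansion of $\lfloor2^d/3\rfloor$ is $1010\ldots$, with $\lfloor d/2\rfloor$ runs. Hence $\lfloor\varphi/4\rfloor=\lfloor d/2\rfloor\le5k+1$.
\end{proof}

\section{Two-connected graphs}\label{sec:chains}

Let $s\neq t$ be vertices of a connected graph $F$. The \emph{chain} of $F$ from $s$ to $t$ is the set $M$ of vertices that lie on some $s$--$t$ path. It is the union of the blocks met on the way from $s$ to $t$ in the block tree. Consequently, every component of $F-M$ has exactly one neighbor in $M$.

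It is classical that a chain can be ordered so that all prefixes and suffixes are connected \citep{LEC}. \cite{Bilo} use such orders for two agents. For more agents we must control all intervals.

\begin{lemma}\label{lem:chain}
Let $r\ge2$, and let $F$ be a graph without an induced $K_{1,r+1}$ in which every vertex lies on an $s$--$t$ path, where $s\neq t$. Then $V(F)$ can be ordered from $s$ to $t$ so that every prefix and every suffix is connected in $F$, and every interval induces at most $2r-2$ components.
\end{lemma}
\begin{proof}
We use induction on the number of vertices. Two vertices are trivial. Otherwise $F'=F-s$ is connected and $s$ has a neighbor $s_0\neq t$. Choose $s_0$ so that the chain $C_0$ of $F'$ from $s_0$ to $t$ is inclusion-maximal, and put $B_0=C_0$.

Suppose that disjoint sets $B_0,\dots,B_{a-1}$ have been chosen so that their union $R$ is connected and every component of $F'-R$ has exactly one neighbor in $R$. If $R\neq V(F')$, let $K$ be such a component and $g_a$ its neighbor in $R$. An $s$--$t$ path through $K$ enters and leaves $K$ via different vertices, so $K$ contains a neighbor $s_a$ of $s$. Choose $s_a$ so that the chain $C_a$ of $F[K\cup\{g_a\}]$ from $s_a$ to $g_a$ is inclusion-maximal, and put $B_a=C_a\setminus\{g_a\}$. The properties of $R$ are preserved, so we end with a partition $B_0,\dots,B_z$ of $V(F')$.

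The vertices $s_0,\dots,s_z$ are pairwise nonadjacent. Indeed, let $s_a$ be adjacent to $s_b$ with $a<b$. Then $s_b$ was a candidate in step $a$, and $s_b\notin C_a$. Putting $s_b$ in front of the paths that make up $C_a$ shows that the chain starting at $s_b$ contains $C_a\cup\{s_b\}$, contrary to maximality. All the $s_a$ are neighbors of $s$, so $z+1\le r$.

By induction, order $C_0$ from $s_0$ to $t$ and each other $C_a$ from $s_a$ to $g_a$. This orders the sets $B_a$. Now list
\[
s,\ B_z,\ B_{z-1},\ \dots,\ B_0.
\]
Prefixes are connected, because every prefix of $B_a$ is connected and contains a neighbor of $s$. Suffixes are connected, because for $a\ge1$ a suffix of $B_a$ together with $g_a$ is connected, and $g_a$ lies in the connected set $R=B_0\cup\dots\cup B_{a-1}$.

For $a\ge1$, each component of a suffix of $B_a$ contains a neighbor of $g_a$. Since $|R|\ge2$, the vertex $g_a$ also has a neighbor in $R$, and this neighbor is adjacent to no vertex of $B_a$. Hence a suffix of $B_a$ has at most $r-1$ components.

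An interval containing $s$ is a prefix, and an interval inside one $B_a$ is covered by induction. Any other interval consists of a suffix of some $B_a$ with $a\ge1$ and prefixes of at most $r-1$ further sets. It has at most $2r-2$ components.
\end{proof}

\begin{cor}\label{cor:claw}
If $G$ is 2-connected and claw-free, then $\sw(G)\le2$, and some such graphs have $\ef(G)=2$. If $G$ is 3-connected and planar, then $\sw(G)\le10$.
\end{cor}
\begin{proof}
In a 2-connected graph every vertex lies on an $s$--$t$ path, for any $s\neq t$. For claw-free graphs apply Lemma~\ref{lem:chain} with $r=2$. A 3-connected planar graph has a 2-connected spanning subgraph of maximum degree at most 6 \citep{Gao}, to which we apply the lemma with $r=6$.

For the lower bound, replace each edge of $K_4$ by a path with five edges and let $G$ be the line graph of the result. Take five agents and let each of the 30 chores have additive disutility 1. An EF1 allocation gives everybody six chores. A connected bundle of this size contains two of the three edges at some vertex of $K_4$, so at most four bundles are connected.
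\end{proof}

\section{Spanning subgraphs of small degree}\label{sec:sparse}

Fix a spanning tree $T$ of $G$ of maximum degree at most $\Delta$ and a root $\rho\in V$, and put $D=\varphi+7$. Let $H$ be a graph with $T\subseteq H\subseteq G$. A \emph{limb} of $H$ at $v$ is a component of $H-v$ that does not contain $\rho$. It is a union of components of $T-v$, so there are at most $\Delta$ limbs at $v$. A \emph{branch} of $H$ with \emph{root} $v$ is a set consisting of $v$ and some, possibly none, of the limbs at $v$. The aim of this section is the following statement.

\begin{lemma}\label{lem:sparse}
There is a graph $H$ with $T\subseteq H\subseteq G$ and maximum degree at most $7\Delta$ such that, for every branch $X$ of $H$ with root $v$, the graph $G[X]$ has no $(D+1)$-fork avoiding $v$.
\end{lemma}

Note that the branches are taken in $H$ but the forks in $G[X]$. We do not claim that $H$ itself has no deep forks.

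We first prove a covering lemma. Its rounding step follows the iterative method of \cite{Jain} and \cite{LNSS}. We write $\delta(X)$ for the set of edges of $G$ with exactly one end in $X$, and $x(A)=\sum_{e\in A}x_e$.

\begin{lemma}\label{lem:cover}
For every laminar family $\calL$ of nonempty subsets of $V$, one of the following holds.
\begin{enumerate}\itemsep0pt
\item[(i)] There is $L\subseteq E$ with $|L\cap\delta(X)|\ge7$ for all $X\in\calL$ and $|L\cap\delta(v)|\le6$ for all $v\in V$.
\item[(ii)] There are $q\ge1$ disjoint members of $\calL$ and a set $S$ with $|S|<28q$ such that every edge leaving one of these members has an end in $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the system
\begin{equation}\label{eq:lp}
x\in\mathbb{R}_+^E,\qquad x(\delta(X))\ge7\quad(X\in\calL),\qquad x(\delta(v))\le1\quad(v\in V).
\end{equation}

Assume first that it has no solution. By Farkas' lemma there are numbers $y_X,z_v\ge0$ such that $\sum_vz_v<7\sum_Xy_X$ and
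\[
\ell(uv):=\sum_{X:\,uv\in\delta(X)}y_X\le z_u+z_v\qquad\text{for all }uv\in E.
\]
Put $h(v)=\sum_{X\ni v}y_X$ and $h(X)=\sum_{Y\supseteq X}y_Y$. For $\theta>0$ let
\[
\calL_\theta=\{X\in\calL:h(X)-y_X<\theta\le h(X)\},\qquad S_\theta=\{v:|h(v)-\theta|\le2z_v\}.
\]
No two members of $\calL_\theta$ are nested, so they are disjoint.

Let $uv\in E$ with $u\in X\in\calL_\theta$ and $v\notin X$. Let $a$ be the total $y$-weight of the members containing both $u$ and $v$. These members properly contain $X$, so $a<\theta\le h(u)$. Moreover, $\ell(uv)=(h(u)-a)+(h(v)-a)$ with both summands nonnegative. Thus $\theta$, $h(u)$ and $h(v)$ all lie in $[a,a+\ell(uv)]$, and the end of $uv$ with the larger $z$-value belongs to $S_\theta$. Finally,
\[
\int_0^\infty|S_\theta|\,d\theta\le4\sum_vz_v<28\sum_Xy_X=28\int_0^\infty|\calL_\theta|\,d\theta.
\]
So $|S_\theta|<28|\calL_\theta|$ for some $\theta$, which gives (ii).

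Now assume that \eqref{eq:lp} has a solution. We maintain a set $L$ of chosen edges, a set $A$ of undecided edges and a set $U$ of vertices such that the system
\begin{equation}\label{eq:res}
\begin{aligned}
&x\in[0,1]^A,\\
&x(A\cap\delta(X))\ge7-|L\cap\delta(X)|&&(X\in\calL),\\
&x(A\cap\delta(v))\le1-|L\cap\delta(v)|/3&&(v\in U)
\end{aligned}
\end{equation}
is feasible. Initially $L=\emptyset$, $A=E$ and $U=V$. While $A\neq\emptyset$, take an extreme point $x$ of \eqref{eq:res} and apply one of these rules:
\begin{itemize}\itemsep0pt
\item delete from $A$ an edge with $x_e=0$;
\item move from $A$ to $L$ an edge with $x_e\ge1/3$;
\item delete from $U$ a vertex incident with at most three edges of $A$.
\end{itemize}
Each rule preserves feasibility. A vertex gets at most three edges of $L$ while it is in $U$, and at most three afterwards. So (i) holds once $A=\emptyset$.

It remains to show that some rule always applies. Suppose not. Then $0<x_e<1/3$ for all $e\in A$, so $x$ is determined by $|A|$ linearly independent tight constraints from the last two lines of \eqref{eq:res}. The corresponding sets $X$ and $\{v\}$ are distinct and form a laminar family $\calB$. At least four edges of $A$ leave each member of $\calB$. For a vertex constraint this is because the third rule fails, and for the other constraints because $x(A\cap\delta(X))$ is a positive integer.

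We claim that if $X\in\calB$ contains exactly $b$ members of $\calB$, itself included, then it contains at least $2b+2$ ends of edges of $A$, counted with multiplicity. We have just seen this for $b=1$. If $X$ has two or more maximal proper subsets in $\calB$, induction gives at least $2(b-1)+4$ ends. Suppose that it has exactly one, $Y$. The sets $A\cap\delta(X)$ and $A\cap\delta(Y)$ are different by linear independence. Their $x$-values differ by a multiple of $1/3$, so the sets differ in at least two edges. Each such edge has an end in $X\setminus Y$, and the claim follows by induction. It yields $2|A|\ge2|\calB|+2=2|A|+2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Call a limb $K$ at $v$ \emph{deep} if $G[K\cup\{v\}]$ has a $D$-fork $Y\subseteq K$ whose gate lies in $K$. We construct graphs $T=H_0\subseteq H_1\subseteq\dots\subseteq H_\Delta$.

Given $H_j$, let $\calL$ be the family of its deep limbs. They are lobes of $H_j$ avoiding $\rho$, so $\calL$ is laminar. Suppose that Lemma~\ref{lem:cover}(ii) holds. Each of the $q$ limbs $K$, say at $v$, contains 64 disjoint $(D-6)$-forks of $G[K\cup\{v\}]$. At least $64q-|S|>|S|$ of all these forks avoid $S$. No edge of $G-S$ leaves any of the $q$ limbs, so by Lemma~\ref{lem:basic}(b) they are $(D-6)$-forks of $G-S$. This is impossible, as $D-6>\varphi$. Hence (i) holds, and we let $H_{j+1}$ be $H_j$ together with the edges of $L$. The graph $H=H_\Delta$ has maximum degree at most $7\Delta$.

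We need an observation. Let $X$ be a branch of one of these graphs with root $v$, and let $Y$ be a $D$-fork of $G[X]$ that avoids $v$ and has gate $g\neq v$. The path in $T$ from a vertex of $Y$ to $v$ stays in $X$, so it leaves $Y$ through $g$. Hence $Y\cup\{g\}$ is connected in $T-v$. It therefore lies in a single limb at $v$ of each $H_j$. If this limb is contained in $X$, then it is deep by Lemma~\ref{lem:basic}(b).

Next we show that a deep limb of $H_j$ at $v$ contains at least $j+1$ components of $T-v$. This is clear for $j=0$. Let $K$ be a deep limb of $H_{j+1}$ at $v$. It is a union of limbs of $H_j$ at $v$, and by the observation one of them, $K'$, is deep. At least seven edges of the set $L$ added to $H_j$ leave $K'$, and at most six of them are incident with $v$. So $K'$ is a proper subset of $K$, which completes the induction. In particular, $H$ has no deep limb.

Finally, let $X$ be a branch of $H$ with root $v$, and suppose that $G[X]$ has a $(D+1)$-fork $Y'$ avoiding $v$. It properly contains a $D$-fork $Y$. Since $Y'$ is connected, the gate of $Y$ lies in $Y'$ and thus differs from $v$. By the observation $H$ has a deep limb, a contradiction.
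\end{proof}

\section{General graphs}\label{sec:general}

\subsection{Construction of the order}

Let $H$ be given by Lemma~\ref{lem:sparse}. We shall order a branch by running along one of its chains and treating the smaller branches attached to the chain recursively. The danger is that every level of the recursion leaves a new piece behind. To prevent this, we let the chain end in a smallest fork of maximum depth, and we choose its direction according to an edge of $G$ that leaves the branch from this fork. Either that edge attaches the new piece to an older one, or the level can be charged to a drop in the depth of forks.

Formally, we repeatedly refine an ordered partition of $V$ into branches of $H$, starting with the branch $V$ with root $\rho$. A branch $X$ with root $v$ and $|X|\ge2$ is refined as follows.
\begin{enumerate}
\item Let $d$ be the largest number such that $G[X]$ has a $d$-fork avoiding $v$. The components of $G[X]-v$ are lobes, so $0\le d\le D$. Let $Y$ be an inclusion-minimal such $d$-fork.
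\item If $G$ has an edge $xx'$ with $x\in Y$ and $x'\notin X$, choose one for which $x'$ lies in the smallest possible of the branches from which $X$ arose. Call it the \emph{link} of $X$. If there is no such edge, let $x$ be any vertex of $Y$.
\item Let $M$ be the chain of $H[X]$ from $v$ to $x$. Order it by applying Lemma~\ref{lem:chain} to $H[M]$ with $r=7\Delta$. The order goes from $x$ to $v$ if the link exists and $x'$ precedes $X$, and from $v$ to $x$ otherwise.
\item For $u\in M$, let $X^u$ consist of $u$ and the components of $H[X]-M$ adjacent to $u$ in $H$. This is a branch of $H$ with root $u$. Replace $X$ by the branches $X^u$, in the order of $M$.
\end{enumerate}
Since $|M|\ge2$, the process ends with a linear order of $V$. Every branch that occurred is connected and is an interval of this order.

Fix a branch $Z$ that occurred and a vertex $w\in Z$. Let
\[
Z=X_0\supset X_1\supset\dots\supset X_\ell=\{w\}
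\]
be the successive branches containing $w$, with roots $v_0,\dots,v_\ell$. For $j<\ell$, let $d_j,Y_j,x_j,M_j$ be the objects chosen when $X_j$ was refined. Call an index $j<\ell$ \emph{open} if $Y_j$ has no neighbor in $Z\setminus X_j$ in the graph $G$. By step 2, if $j$ is not open, then $X_j$ has a link and this link ends in $Z$.

\begin{lemma}\label{lem:open}
At most $(\Delta+1)(D+1)$ indices are open.
\end{lemma}
\begin{proof}
For $i<j$, the set $X_j\setminus\{v_j\}$ is disjoint from $M_i$, so it contains neither $v_i$ nor $x_i$. If $j$ is open, Lemma~\ref{lem:basic}(b) shows that $Y_j$ is a $d_j$-fork of $G[X_i]$ avoiding $v_i$, for every $i\le j$. In particular $d_j\le d_i$.

We claim that
\begin{equation}\label{eq:drop}
\text{if $i<j<j'$, the indices $j,j'$ are open and $v_j\neq v_i$, then $d_{j'}<d_i$.}
\end{equation}
Both $Y_j$ and $Y_{j'}$ are lobes of $G[X_j]$ avoiding $v_j$, so they are nested or disjoint. If they are nested, then $Y_{j'}$ is a proper subset of $Y_j$, because it misses $x_j$. The minimality of $Y_j$ then gives $d_{j'}<d_j\le d_i$. If they are disjoint, then they are two disjoint $d_{j'}$-forks of $G[X_i]$, as $d_{j'}\le d_j$. Both lie in the connected set $X_j$, which misses $v_i$. So the component of $G[X_i]-v_i$ containing $X_j$ is a $(d_{j'}+1)$-fork of $G[X_i]$, and again $d_{j'}<d_i$.

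Indices with the same root are consecutive. If $v_{j+1}=v_j$, then $X_{j+1}$ contains fewer limbs at this root than $X_j$. Hence at most $\Delta$ indices $j<\ell$ share a root. Let $j_0<j_1<\cdots$ be the open indices. Whenever $j_{a+\Delta+1}$ exists, we have $v_{j_{a+\Delta}}\neq v_{j_a}$, and \eqref{eq:drop} gives $d_{j_{a+\Delta+1}}<d_{j_a}$. All these numbers lie in $\{0,\dots,D\}$, and the bound follows.
\end{proof}

\begin{lemma}\label{lem:prefix}
Every prefix and every suffix of $Z$ has at most $1+(\Delta+1)(D+1)$ pieces.
\end{lemma}
\begin{proof}
Let $P$ be the prefix of $Z$ ending at $w$. Call a piece of $P\cap X_j$ \emph{loose at $j$} if it does not contain $v_j$ and has no neighbor in $P\setminus X_j$. No piece is loose at $\ell$, and all pieces of $P$ except at most one are loose at 0. By Lemma~\ref{lem:open} it suffices to show that, in passing from $j+1$ to $j$, the number of loose pieces grows by at most one, and only if $j$ is open.

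Let $f$ be the first vertex of $M_j$, and let $P_j$ be the part of $X_j$ that precedes $X_{j+1}$. Recall that the prefixes of $M_j$ are connected. So either $v_{j+1}=f$ and $P_j$ is empty, or $P_j$ is connected, contains $f$ and contains a neighbor of $v_{j+1}$.

Let $C$ be loose at $j$. Suppose that $f\notin C$. Then $C$ is disjoint from $P_j$, has no neighbor in $P_j$ and does not contain $v_{j+1}$. Hence $C$ is a piece of $P\cap X_{j+1}$ and is loose at $j+1$.

At most one piece contains $f$. If it is loose at $j$, then $f\neq v_j$. By step 3, $f=x_j$ and the link of $X_j$ joins $f$ to a vertex preceding $X_j$. If $j$ were not open, this vertex would lie in $Z$, hence in $P\setminus X_j$, and the piece would not be loose. So $j$ is open.

For suffixes the argument is symmetric, with $f$ the last vertex of $M_j$. Indeed, if $f=x_j$ and $j$ is not open, then by step 3 the link joins $f$ to a vertex of $Z$ that follows $X_j$.
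\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Let $I$ be an interval with at least two vertices. Let $X$ be the smallest branch of the construction that contains $I$, and let $M$ be its chain. Then $I$ consists of a suffix of some $X^u$, a prefix of a later $X^{u'}$, and the complete branches between them. The roots of these complete branches form an interval of $M$ and each branch is connected, so by Lemma~\ref{lem:chain} their union has at most $14\Delta-2$ pieces. By Lemma~\ref{lem:prefix},
\begin{equation}\label{eq:final}
p(I)\le14\Delta+2(\Delta+1)(D+1)\le2(\Delta+1)(\varphi+15).
\end{equation}
By Theorem~\ref{thm:win} we may take $\Delta=\tau+2$.
\end{proof}

\subsection{Consequences}

Following \cite{Chvatal}, $G$ is \emph{$t$-tough} if $|S|\ge t\cdot p(V\setminus S)$ whenever $p(V\setminus S)\ge2$. Even toughness 2 does not force a Hamiltonian path \citep{BBV}. For a bounded number of pieces, the threshold turns out to be exactly 1.

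\begin{cor}\label{cor:tough}
If $G$ is $(1+\varepsilon)$-tough with $0<\varepsilon\le1/2$, then $\sw(G)\le8\log_2(1/\varepsilon)+120$. If $G$ is 1-tough, then $\sw(G)\le8\log_2m+120$. In the worst case both bounds are tight up to a constant factor, even for $\pr(G)$.
\end{cor}
\begin{proof}
In both cases $\tau=1$, and always $\varphi\le\log_2m$. For the first bound we show $\varphi\le\log_2(1/\varepsilon)$, and we may assume $\varphi\ge2$. Let $G-S$ have $q>|S|$ disjoint $\varphi$-forks, and choose $2^\varphi$ disjoint lobes in each. If the gate of a chosen lobe lay in another chosen lobe, the two would form a whole component of $G-S$. This is impossible, since that component contains at least four chosen lobes. So after deleting $S$ and the gates, every chosen lobe is a component. Hence $(1+\varepsilon)2^\varphi q\le|S|+2^\varphi q$, which gives $\varepsilon2^\varphi<1$.

For tightness, take the line graph of a complete binary tree of height $h\ge3$ and add two vertices adjacent to all others. The resulting graph has $m=2^{h+1}$ vertices. A disconnecting set $S$ contains both new vertices and $|S|-2$ edges of the tree, so $p(V\setminus S)\le|S|-1$. Thus the graph is $(1+1/m)$-tough. After deleting the two new vertices, the edges below each of the four grandchildren of the root form an $(h-3)$-fork. So $\varphi\ge h-3$ and $\pr(G)\ge(h-10)/20$.
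\end{proof}

\begin{cor}
For a connected graph $G$, an order in which every interval has at most $2(\tau+4)(\varphi+15)=O(\pr(G)^2)$ pieces can be computed in polynomial time.
\end{cor}
\begin{proof}
The algorithm of \cite{FR} finds in polynomial time a spanning tree whose maximum degree $\Delta$ exceeds the optimum by at most one, so $\Delta\le\tau+3$. Run the construction of $H$ for $D=0,1,2,\dots$, abandoning a value as soon as \eqref{eq:lp} is infeasible. The choice $D=\varphi+7$ was used only to exclude infeasibility. So we succeed for some $D\le\varphi+7$, and \eqref{eq:final} holds.

The lobes of a connected graph that avoid a given vertex can be listed by deleting each vertex in turn. They form a laminar family, so the depths of the forks among them can be computed bottom-up. All other steps are polynomially many computations of blocks and of extreme points of linear programs of polynomial size.
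\end{proof}

\section{Conclusion and open problems}\label{sec:conclusion}

We have shown that a class of connected graphs guarantees EF1 with boundedly many pieces, for all numbers of agents and all monotone preferences, exactly when $\tau$ and $\varphi$ are bounded on it. The answer is the same for goods and for chores. It does not change if we ask only for approximate proportionality under identical binary disutilities.

Several questions remain. We do not know whether the quadratic gap is necessary: is $\sw(G)=O(\ef(G))$? By Theorem~\ref{thm:main} this holds whenever $\tau$ is bounded. We made no attempt to optimize the constants, and it would be interesting to know the largest sweep number of a graph with $\ef(G)=1$.

Our lower bounds choose the number of agents according to the graph, so they do not determine the number of pieces needed for a fixed $n$. Finally, the order can be computed efficiently, but finding a connected EF1 allocation of a path is PPAD-complete even for additive disutilities \citep{KRS}. Can an EF1 allocation be found in polynomial time if the number of pieces may be any function of $\ef(G)$?

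\begin{thebibliography}{99}\itemsep0pt

\bibitem[Bauer et al.(2000)]{BBV}
D.~Bauer, H.~J. Broersma and H.~J. Veldman. Not every 2-tough graph is Hamiltonian. \emph{Discrete Applied Mathematics} 99, 2000.

\bibitem[Bei and Suksompong(2021)]{BeiSuksompong}
X.~Bei and W.~Suksompong. Dividing a graphical cake. \emph{AAAI}, 2021. arXiv:1910.14129.

\bibitem[Bil\`o et al.(2022)]{Bilo}
V.~Bil\`o, I.~Caragiannis, M.~Flammini, A.~Igarashi, G.~Monaco, D.~Peters, C.~Vinci and W.~S. Zwicker. Almost envy-free allocations with connected bundles. \emph{Games and Economic Behavior} 131, 2022.

\bibitem[Bil\`o et al.(2026)]{BLV}
V.~Bil\`o, M.~Loebl and C.~Vinci. Approximately envy-free and equitable allocations of indivisible items for non-monotone valuations. \emph{AAAI}, 2026.

\bibitem[Bousquet et al.(2026)]{Bousquet}
N.~Bousquet, F.~Connor, A.~Totschnig and S.~Zeitoun. Fair division of graphs: Beyond traceability. arXiv:2608.29902, 2026.

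\bibitem[Bouveret et al.(2017)]{BCEIP}
S.~Bouveret, K.~Cechl\'arov\'a, E.~Elkind, A.~Igarashi and D.~Peters. Fair division of a graph. \emph{IJCAI}, 2017.

\bibitem[Bouveret et al.(2018)]{BCL}
S.~Bouveret, K.~Cechl\'arov\'a and J.~Lesca. Chore division on a graph. arXiv:1812.01856, 2018.

\bibitem[Chen and Zwicker(2024)]{ChenZwicker}
J.~Chen and W.~S. Zwicker. Cutsets and EF1 fair division of graphs. \emph{AAMAS}, 2024.

\bibitem[Chv\'atal(1973)]{Chvatal}
V.~Chv\'atal. Tough graphs and Hamiltonian circuits. \emph{Discrete Mathematics} 5, 1973.

\bibitem[F\"urer and Raghavachari(1994)]{FR}
M.~F\"urer and B.~Raghavachari. Approximating the minimum-degree Steiner tree to within one of optimal. \emph{Journal of Algorithms} 17, 1994.

\bibitem[Gao(1995)]{Gao}
Z.~Gao. 2-connected coverings of bounded degree in 3-connected graphs. \emph{Journal of Graph Theory} 20, 1995.

\bibitem[Hanke and Pires(2023)]{HankePires}
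J.~Hanke and A.~R. Pires. Connectedness in weighted consensus division of graphical cakes between two agents. arXiv:2312.12260, 2023.

\bibitem[Igarashi(2023)]{Igarashi}
A.~Igarashi. How to cut a discrete cake fairly. \emph{AAAI}, 2023.

\bibitem[Igarashi and Zwicker(2024)]{IgarashiZwicker}
A.~Igarashi and W.~S. Zwicker. Fair division of graphs and of tangled cakes. \emph{Mathematical Programming}, 2024. arXiv:2102.08560.

\bibitem[Jain(2001)]{Jain}
K.~Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. \emph{Combinatorica} 21, 2001.

\bibitem[Kawase et al.(2026)]{KRS}
Y.~Kawase, B.~Roy and M.~A. Sanpui. PPAD-completeness of contiguous envy-free cake cutting with additive valuations. arXiv:2610.19690, 2026.

\bibitem[Lau et al.(2009)]{LNSS}
L.~C. Lau, J.~Naor, M.~R. Salavatipour and M.~Singh. Survivable network design with degree or order constraints. \emph{SIAM Journal on Computing} 39, 2009.

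\bibitem[Lempel et al.(1967)]{LEC}
A.~Lempel, S.~Even and I.~Cederbaum. An algorithm for planarity testing of graphs. In \emph{Theory of Graphs}, Gordon and Breach, 1967.

\bibitem[Sun and Li(2026)]{SunLi}
A.~Sun and B.~Li. Connected EF1 allocations exist in discrete chore cutting. \emph{IJCAI-ECAI}, 2026. arXiv:2609.32545.

\bibitem[Win(1989)]{Win}
S.~Win. On a connection between the existence of $k$-trees and the toughness of a graph. \emph{Graphs and Combinatorics} 5, 1989.

\bibitem[Yuen and Suksompong(2023)]{YuenSuksompong}
S.~M. Yuen and W.~Suksompong. Approximate envy-freeness in graphical cake cutting. arXiv:2304.11659, 2023.

\end{thebibliography}
\end{document}
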